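# Lower Bounds for the Error Estimation of Almost Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far error bounds from feasible vectors can be improved for the complementarity problem with $F(x)=Mx+\varphi(x)$, where $\varphi$ is continuous, increasing and diagonal. Let $M$ be an H-matrix with positive diagonal elements. We prove that the least feasible box is within a factor 2 of the best bound that can be inferred from one value of $F$, in every weighted maximum norm for which $M$ is diagonally dominant. The factor is independent of dimension and conditioning, and it is sharp for this box already in dimension 3. For every P-matrix whose Jacobi matrix $C$ satisfies $\rho(|C|)>1$, we prove that no deterministic method attains the worst-case convergence factor $1/2$ per evaluation of $F$. This threshold is exact.

**Keywords:** Complementarity problem, H-matrix, P-matrix, error bound, lower bound.

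**Mathematics Subject Classification:** 90C33, 65G40, 65Y20.

## 1 Introduction

For $F:R^n\to R^n$ we write $NCP(F)$ for the task of determining $x^*$ with

$$x^*\ge 0,\qquad F(x^*)\ge 0,\qquad (x^*)^TF(x^*)=0. \tag{1.1}$$

We study almost linear functions

$$F(x)=Mx+\varphi(x). \tag{1.2}$$

Here $M=(m_{ij})$ has positive diagonal elements, $\varphi(x)=(\varphi_i(x_i))$, and each $\varphi_i:R\to R$ is continuous and increasing, not necessarily strictly. For a P-matrix $M$ there is exactly one solution; see [1] and [4, Theorem 2.3]. Let $D$ be the diagonal part of $M$, and put

$$C=(c_{ij})=I-D^{-1}M,\qquad \tilde M=D(I-|C|),\qquad \rho=\rho(|C|).$$

Let $\hat x\ge0$ approximate $x^*$. Alefeld and Wang [4] define

$$(\tilde x_i,\tilde y_i)=\begin{cases}(\hat x_i,\,F_i(\hat x))&\text{if }\hat x_i\le F_i(\hat x),\\ (0,\,-|F_i(\hat x)|)&\text{otherwise.}\end{cases} \tag{1.3}$$

Under a Lipschitz condition they prove that a solution with $|x^*-\hat x|\le r$ exists whenever

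$$r\ge\tilde x,\qquad \tilde Mr+\tilde y\ge0. \tag{1.4}$$

The difference $r-\tilde x$ is their *feasible vector*. For H-matrices it always exists, and it improves the bounds of [1, 9]. They leave open whether it exists for all P-matrices.

The bound (1.4) depends on $\varphi$ only through $F(\hat x)$. To describe the best bound of this kind, we also admit slope information. Given $\gamma_i\in[0,\infty]$, let $\Phi$ be the class of all $\varphi$ as above that have the observed value at $\hat x$ and satisfy

$$\frac{\varphi_i(x_i)-\varphi_i(\hat x_i)}{x_i-\hat x_i}\le\gamma_i\qquad\text{for }x_i\ne\hat x_i. \tag{1.5}$$

The choice $\gamma_i=\infty$ imposes no restriction. For a P-matrix, no valid error bound using these data can be smaller than

$$\omega=(\omega_i),\qquad \omega_i=\sup_{\varphi\in\Phi}|x_i^*-\hat x_i|. \tag{1.6}$$

Our first result concerns H-matrices. We will show in Theorem 2.3 that the bound $r^*$ given by the least *feasible box* satisfies

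$$\omega\le r^*,\qquad \|r^*\|_v\le2\|\omega\|_v\quad\text{for every }v>0\text{ with }\tilde Mv\ge0. \tag{1.7}$$

In Section 3 we show that $r^*\le r$, that $r$ can exceed $r^*$ by an arbitrarily large factor, and that the constant 2 is sharp. Thus an unbounded improvement of (1.4) is possible, after which at most a factor 2 remains in these norms.

Our second result concerns the remaining P-matrices. For each of them feasible vectors can fail to exist, for an elementary reason (Remark 4.1). We therefore ask what an arbitrary method can achieve. Let $E_k$ be the least worst-case error of a deterministic method that knows $M$ and an initial enclosure, has no slope information, and evaluates $F$ at $k$ points. For every P-matrix we obtain

$$\lim_{k\to\infty}E_k^{1/k}=\tfrac12\quad\Longleftrightarrow\quad\rho\le1. \tag{1.8}$$

The substance of (1.8) is the lower bound for $\rho>1$ (Theorem 4.2), which applies to each individual matrix. The other direction is included to show that the threshold is exact.

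We do not claim the box itself as new. It is the limit of an interval total step iteration of the kind studied in [2, 13], and related enclosures are given in [3, 15]. Such limits are optimal for M-matrices [2, 6]. For H-matrices, the overestimation estimates known to us [13] deteriorate as diagonal dominance is lost, whereas (1.7) does not.

The optimality of scalar bisection is classical [14]. Evaluation counts for other classes of multivariate problems are given in [8, 11]. Anikin et al. [5] recently found a threshold at $\rho=1$ for one particular sign-based box splitting scheme for quadratic minimization. Theorem 4.2 covers all deterministic methods, with exact function values.

We close with some notation. Inequalities, absolute values, maxima and minima are taken componentwise. For $v>0$ we put $\|x\|_v=\max_i|x_i|/v_i$. A box is written $[e]=[\underline e,\overline e]$, and $|J|$ is the length of an interval $J$. The matrix $M$ is an H-matrix if and only if $\rho<1$, or equivalently $|C|v<v$ for some $v>0$. It is a P-matrix if and only if $\max_i z_i(Mz)_i>0$ for all $z\ne0$. For these facts and for Perron–Frobenius theory see [7, 10].

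## 2 A Lower Bound for the Error Estimation

Put $f=-D^{-1}F(\hat x)$ and $\tau_i=m_{ii}/(m_{ii}+\gamma_i)\in[0,1]$. Define diagonal mappings by

$$\underline g_i(y_i)=\max\{-\hat x_i,\min\{y_i,\tau_iy_i\}\},\qquad \overline g_i(y_i)=\max\{-\hat x_i,\,y_i,\,\tau_iy_i\}, \tag{2.9}$$

and let

$$\Sigma=\{e\in R^n\mid \underline g(f+Ce)\le e\le\overline g(f+Ce)\}. \tag{2.10}$$

We first identify $\Sigma$ with the set of possible errors.

**Lemma 2.1.** *If $x^*$ solves $NCP(F)$ for some $\varphi\in\Phi$, then $x^*-\hat x\in\Sigma$. If $M$ is an H-matrix, then every $e\in\Sigma$ is a limit of such errors with affine $\varphi\in\Phi$, and hence $\omega_i=\sup_{e\in\Sigma}|e_i|$.*

*Proof.* A vector $e$ belongs to $\Sigma$ if and only if

$$e=\max\{-\hat x,\ T(f+Ce)\} \tag{2.11}$$

for some $T=\operatorname{diag}(t_i)$ with $\tau_i\le t_i\le1$. For $\varphi\in\Phi$ and $x=\hat x+e$, let $s_i$ be the quotient in (1.5), with $s_i=0$ if $e_i=0$. Putting $t_i=m_{ii}/(m_{ii}+s_i)$ we have

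$$F_i(x)=\frac{m_{ii}}{t_i}\bigl(e_i-t_i(f+Ce)_i\bigr). \tag{2.12}$$

So $x$ solves (1.1) if and only if (2.11) holds with this $T$.

Conversely, every $T$ as above with positive diagonal arises from the affine $\varphi\in\Phi$ with slopes $m_{ii}(1/t_i-1)$. For an H-matrix the right hand side of (2.11) is a contraction in $e$, uniformly in $T$. Its fixed point is therefore continuous in $T$, which covers the case $t_i=0$. □

For a box $[e]$ let $[\underline y,\overline y]$ be the smallest box containing $\{f+Ce\mid e\in[e]\}$, and put

$$G([e])=[\underline g(\underline y),\ \overline g(\overline y)].$$

We call $[e]$ *feasible* if $G([e])\subseteq[e]$. The next lemma is stated for general mappings because it will be used again in Section 5.

**Lemma 2.2.** *Let $\rho(|C|)<1$. Let $\underline g\le\overline g$ be diagonal mappings whose components are increasing, have Lipschitz constant 1, and vanish at 0. Define $\Sigma$ and $G$ as above.*

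*(a) $G$ has a unique fixed point $[e]^*=[\underline e,\overline e]$. It contains $\Sigma$ and is contained in every feasible box.*

*(b) Let $w=\overline e-\underline e$, and let $v>0$ satisfy $|C|v\le v$. Then there is an index $i$ such that $w_i=\|w\|_vv_i$ and $0\notin(\underline e_i,\overline e_i)$.*

*Proof.* (a) $G$ preserves inclusion. It is a contraction on the endpoints in $\|\cdot\|_{v'}$ for any $v'>0$ with $|C|v'<v'$. The iterates of a feasible box decrease to $[e]^*$. The iterates of a point box $[e,e]$ with $e\in\Sigma$ increase to $[e]^*$.

(b) Let $W=\|w\|_v$ and $\mathcal S=\{i\mid w_i=Wv_i\}$. Suppose that $\underline e_i<0<\overline e_i$ for all $i\in\mathcal S$. Then $W>0$, and the assumptions on $\underline g$ and $\overline g$ give $\underline y_i\le\underline e_i$ and $\overline e_i\le\overline y_i$ for $i\in\mathcal S$. Hence

$$Wv_i=w_i\le(|C|w)_i\le W(|C|v)_i\le Wv_i,\qquad i\in\mathcal S.$$

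Equality forces $c_{ij}=0$ for $i\in\mathcal S$, $j\notin\mathcal S$. It also shows that the principal submatrix of $|C|$ on $\mathcal S$ has the eigenvalue 1. This contradicts $\rho(|C|)<1$. □

**Theorem 2.3.** *Let $M$ be an H-matrix with positive diagonal elements, let $\hat x\ge0$, and let $\gamma_i\in[0,\infty]$. Let $[\underline e,\overline e]$ be the least feasible box for (2.9), and put $r^*=\max\{|\underline e|,|\overline e|\}$. Then $\omega\le r^*$, and*

$$\|\omega\|_v\ge\tfrac12\|r^*\|_v$$

*for every $v>0$ with $\tilde Mv\ge0$. The lower bound remains true if the supremum in (1.6) is restricted to affine $\varphi$.*

*Proof.* The inequality $\omega\le r^*$ follows from Lemmas 2.1 and 2.2(a). For the lower bound we construct a possible error that is a Chebyshev centre of the box. The use of an invariant set of centres is borrowed from metric fixed point theory [12].

Let $w=\overline e-\underline e$, $W=\|w\|_v$ and $h=\frac12Wv$. The box

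$$\mathcal K=\{e\mid \overline e-h\le e\le\underline e+h\}$$

contains the midpoint $\check e$ of $[e]^*$. Each $e\in\mathcal K$ satisfies $|e'-e|\le h$ for all $e'\in[e]^*$. Since $|C|h\le h$, the vector $y=f+Ce$ satisfies $y\ge\overline y-h$ and $y\le\underline y+h$. Therefore

$$\overline g(y)\ge\overline e-h,\qquad \underline g(y)\le\underline e+h.$$

Let $\Psi(e)$ be the componentwise projection of $\check e$ onto $[\underline g(y),\overline g(y)]$. Then

$$\overline e-h\le\min\{\check e,\overline g(y)\}\le\Psi(e)\le\max\{\check e,\underline g(y)\}\le\underline e+h.$$

Thus the continuous mapping $\Psi$ maps $\mathcal K$ into itself. It has a fixed point $e$, which lies in $\mathcal K\cap\Sigma$.

Let $i$ be the index from Lemma 2.2(b). The $i$-th side of $\mathcal K$ is the single point $\check e_i$, and $|\check e_i|\ge w_i/2$ because $0\notin(\underline e_i,\overline e_i)$. Hence $\|e\|_v\ge W/2$, and

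$$\|r^*\|_v\le\|e\|_v+W/2\le2\|e\|_v.$$

Lemma 2.1 completes the proof. □

**Remark 2.4.** Let all $\gamma_i=\infty$, and let $C^{\pm}=\max\{0,\pm C\}$. Then $u=\overline e$ and $l=-\underline e$ solve

$$u=\max\{0,\,f+C^+u+C^-l\},\qquad l=\min\{\hat x,\max\{0,\,-f+C^-u+C^+l\}\}.$$

So $r^*$ is obtained from one linear complementarity problem with upper bounds and an M-matrix of order $2n$.

## 3 Comparison of Error Bounds

The existence proof in [4] exhibits a box that is mapped into itself by

$$\Gamma(x)=\max\{0,\ x-\Delta F(x)\},$$

where $\Delta$ is a positive diagonal matrix. We show that $[e]^*$ is the limit of what this technique can deliver from the given data.

**Theorem 3.1.** *Let $M$ be an H-matrix with positive diagonal elements, and let $\hat x\ge0$.*

*(a) If $r$ satisfies (1.4), then $[-r,r]$ is feasible, and hence $r^*\le r$.*

*(b) Suppose that for every affine $\varphi\in\Phi$ there is a $\Delta$ such that $\Gamma$ maps $\hat x+[e]$ into itself. Then $[e]\supseteq[e]^*$.*

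*Proof.* (a) For $[-r,r]$ we have $\overline y=f+|C|r$ and $\underline y=f-|C|r$. From $\tilde y\le F(\hat x)$ and (1.4) we get $\overline y\le r$, so $\overline g(\overline y)\le r$. In the first case of (1.3), $\underline g_i(\underline y_i)\ge-\hat x_i\ge-r_i$. In the second case $\tilde y_i\le-F_i(\hat x)$, so $\underline y_i\ge-r_i$, and again $\underline g_i(\underline y_i)\ge-r_i$.

(b) Write $[e]=[\underline e,\overline e]$, and fix $i$ and an affine $\varphi\in\Phi$. Since $c_{ii}=0$, some vertex $e$ of $[e]$ has $e_i=\overline e_i$ and $(f+Ce)_i=\overline y_i$. At $x=\hat x+e$ the inequality $\Gamma_i(x)\le x_i$ gives $x_i\ge0$ and $F_i(x)\ge0$. By (2.12),

$$\overline e_i\ge\max\{-\hat x_i,\,t_i\overline y_i\}.$$

At a vertex with $e_i=\underline e_i$ and $(f+Ce)_i=\underline y_i$, the inequality $\Gamma_i(x)\ge x_i$ gives $x_i\le0$ or $F_i(x)\le0$. Thus

$$\underline e_i\le\max\{-\hat x_i,\,t_i\underline y_i\}.$$

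Taking $t_i=1$ and $t_i\to\tau_i$ shows that $[e]$ is feasible. □

In both of the following examples $0<\theta<1$ and all $\gamma_i=\infty$.

**Example 3.2.** Let

$$M=\begin{bmatrix}1&-\theta\\-\theta&1\end{bmatrix},\qquad \hat x=\begin{bmatrix}2\\2\end{bmatrix},\qquad F(\hat x)=\begin{bmatrix}-1\\1\end{bmatrix}.$$

Every $r$ satisfying (1.4) has $r_1,r_2\ge1/(1-\theta)$. On the other hand, $[e]^*=[0,1]\times[-1,0]$, so $r^*=[1,1]^T$. The gain over (1.4) is unbounded as $\theta\to1$.

**Example 3.3.** Let

$$M=\begin{bmatrix}1&-\theta&0\\ \theta-1&1&-\theta\\0&1&1\end{bmatrix},\qquad \hat x=\begin{bmatrix}1\\1\\1\end{bmatrix},\qquad F(\hat x)=\begin{bmatrix}-1\\0\\0\end{bmatrix}.$$

Here $\rho^2=2\theta-\theta^2<1$, and $v=[1,1,1]^T$ satisfies $\tilde Mv\ge0$. Substitution shows that

$$[e]^*=[0,1+\theta]\times[-\theta,1]\times[-1,\theta].$$

For $e\in\Sigma$ we have $e_1\ge0$ and $f+Ce\ge-\hat x$. So (2.11) reads

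$$e_1=t_1(1+\theta e_2),\qquad (1+\theta t_2t_3)e_2=t_2(1-\theta)e_1,\qquad e_3=-t_3e_2.$$

Hence $|e_3|\le e_2\le(1-\theta)e_1$ and $e_1\le1/(1-\theta+\theta^2)$. The last bound is attained for $T=\operatorname{diag}(1,1,0)$. Consequently

$$\frac{\|r^*\|_\infty}{\|\omega\|_\infty}=1+\theta^3\longrightarrow2\qquad(\theta\to1).$$

By Theorem 3.1(b), no box that is invariant in the sense described there does better. Moreover $r_2^*/\omega_2\to\infty$. Thus (1.7) has no componentwise analogue, and the condition on $v$ cannot be omitted.

## 4 Discussion for the Non-H-Matrix Case

**Remark 4.1.** Suppose that $F(\hat x)<0$. Then $\tilde y<0$, so (1.4) gives $r\ge0$ and $\tilde Mr>0$. This forces $M$ to be an H-matrix. Hence every other P-matrix admits data without a feasible vector, which answers the question in [4].

Let $M$ be a P-matrix, and let $X^0\subset R^n_+$ be a box with interior points. We consider all continuous increasing diagonal $\varphi$ for which $x^*\in X^0$. A *method* knows $M$ and $X^0$. It evaluates $F$ at $k$ points of $R^n$, each chosen deterministically from the earlier values, and returns a vector $\hat x$. Arithmetic is not counted. We put

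$$E_k=\inf_{\text{methods}}\ \sup_\varphi\ \|\hat x-x^*\|_\infty.$$

**Theorem 4.2.** *Let $M$ be a P-matrix with $\rho>1$. There is $q>1/2$, depending only on $n$ and $\rho$, and there is $c>0$, depending also on $X^0$, such that $E_k\ge cq^k$ for all $k$.*

We construct $\varphi$ while the method runs. If $\rho>1$, the uncertainty that one coordinate inherits from the others can exceed its own. This lets us gain a fixed factor over bisection in that coordinate. The difficulty is to return to a state in which the gain can be repeated, while losing almost nothing on the way.

After a row scaling we may assume $M=I-C$.

*Rounds and nodes.* In each round the method names a point $\xi$, whose components we call *requests*. We replace the current box $X=X_1\times\dots\times X_n$ by a subbox with interior points and fix the values $\varphi_j(\xi_j)$. The points at which $\varphi_j$ has been fixed are the *nodes* of $j$. If $X_j=[a,b]$, a point is *left*, *inner* or *right* according as it lies in $(-\infty,a]$, $(a,b)$ or $[b,\infty)$.

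Initially $X=X^0$. The endpoints of $X_j^0$ are nodes with values $-K$ and $K$, where $K\ge|(Mx)_j|$ on $X^0$. A request at a node receives its old value. Any other request that is left for the new box receives the value of the nearest node below it, or $-K$ if there is none. Right requests are treated symmetrically, and inner requests are treated below. The values will always be increasing along the nodes.

*Free boxes.* An index $j$ is *free* if it has no inner node and, for every $x\in X$, the number $-(Mx)_j$ is at least every value at a left node and at most every value at a right node. The box is *free* if all indices are free. Thus $X^0$ is free.

Every interior point $x$ of a free box is the solution for some $\varphi$ consistent with all answers. Indeed, we can add the values $\varphi_j(x_j)=-(Mx)_j$ and interpolate, which gives $F(x)=0$.

For a free index $j$ we cut $X_j$ into two *pieces*: at $\xi_j$ if this request is inner, and at the midpoint otherwise. Whichever piece we keep, $j$ remains free.

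*Linear boxes.* Fix an index $i$ and a number $\lambda_0>0$. Put

$$J=X_i=[a,b],\qquad Y=\{(Cx)_i\mid x\in X\}.$$

The interval $Y$ does not depend on $J$, and $|Y|=\sum_j|c_{ij}||X_j|$. Let $\ell$ be the affine function for which $u\mapsto u+\ell(u)$ maps $J$ increasingly onto $Y$. Its slope is $\lambda=|Y|/|J|-1$. We call $X$ *linear* if

- all indices $j\ne i$ are free, and $\lambda\ge\lambda_0$;
- the values of $\varphi_i$ agree with $\ell$ at inner nodes, are at most $\ell(a)$ at left nodes, and are at least $\ell(b)$ at right nodes.

Let $N$ be the number of inner nodes of $i$. The *left reserve* is $\ell(a)$ minus the largest value at a left node, and the *right reserve* is defined symmetrically. The range of $-(Mx)_i$ on $X$ is $Y-J=[\ell(a)-|J|,\ \ell(b)+|J|]$. Therefore

$$\text{a linear box with }N=0\text{ and both reserves at least }|J|\text{ is free.} \tag{4.13}$$

*Moves.* A move from a linear box keeps one piece for every $j\ne i$. It replaces $J$ by the preimage of the new $Y$ under $u\mapsto u+\ell(u)$, and it answers an inner request by $\ell(\xi_i)$. The new box is linear with the same $\ell$, and $N$ grows by at most 1. We use three moves:

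- The *greedy move* keeps the longer pieces.
- The *right move* keeps the upper piece where $c_{ij}\ge0$ and the lower piece elsewhere.
- The *left move* keeps the pieces that the right move discards.

The sides $J^-$ and $J^+$ produced by the left and right moves are adjacent and have union $J$. We call them *halves*, although their lengths may differ.

The *imbalance* of a round is the least $\eta$ such that all pieces with $j\ne i$ have relative length in $[\frac{1-\eta}2,\frac{1+\eta}2]$. The same bounds then hold for $J^\pm$. After $k$ rounds put

$$V=\log(2^{nk}\operatorname{vol}X).$$

A greedy move increases $V$ by at least $\log(1+\eta)\ge\eta/2$. If $\eta\le1/3$, a left or right move decreases $V$ by at most $2n\eta$.

We first return to a free box under the assumption that the method nearly bisects.

**Lemma 4.3.** *For $0<\varepsilon\le1$ there are $S$ and $\eta^*\in(0,1/3]$, depending only on $n,\lambda_0,\varepsilon$, with the following property. From a linear box with $N\le35n$ there is a strategy that reaches a free box in at most $S$ rounds, provided every imbalance is at most $\eta^*$. Before the last box, all boxes are linear and $N$ never exceeds its initial value. A round with imbalance $\eta$ decreases $V$ by at most $2n\eta$, except that the last round may decrease it by a further $\varepsilon$.*

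*Proof.* Choose integers $L,m\ge1$ and numbers $d,\sigma$ with

$$(1+1/\lambda_0)(2/3)^L\le\tfrac12,\qquad d=3^{-L-1},\qquad\sigma=\varepsilon d/2,\qquad 2^{-m}\le\min\{\sigma/3,\lambda_0/2\}.$$

Every half has relative length in $[1/3,2/3]$. Call $J$ *almost empty* if $N=0$, or if $N=1$ and the inner node is within $\sigma|J|$ of an endpoint.

*Step 1: reaching $N\le1$.* While $N\ge2$, make the left or right move that leaves fewer inner nodes. The new number is at most $(N+1)/2<N$.

*Step 2: reaching an almost empty side.* Suppose that $J$ is not almost empty, and let $p$ be its inner node. Whenever a left or right move produces an almost empty side, we make it and go to Step 3. Assume that this does not happen in the next $m+3$ rounds. In each of them, the inner node and the request then lie in the interiors of different halves. Neither is within $\sigma$ times the length of its half of an endpoint of that half.

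At first we *follow* $p$, that is, we move to the half containing it. A left move of this kind preserves the left reserve and increases the right reserve by $\lambda|J^+|$. A right move acts symmetrically. By the third round, $p$ lies on the same side of the cut as in an earlier round, say in $J^-$. The right reserve is then at least $\lambda|J|/2$.

In that round we proceed differently. Translate and rescale so that $J=[0,1]$ and $J^+=[\theta,1]$. Choose $s\in[0,2^{-m}(1-\theta))$ such that

$$\frac{\xi_i-\theta+s}{1-\theta}$$

is a multiple of $2^{-m}$. This number lies in $(0,1)$. Keep the pieces of the right move, but take $J'=[\theta-s,1-s]$ as the $i$-th side. The new affine function is $\ell'(u)=\ell(u+s)+s$, and we answer $\ell'(\xi_i)$. We have

$$p<(1-\sigma)\theta\le\theta-s,\qquad \ell'(\theta-s)\ge\ell(p),\qquad \ell'(1-s)=\ell(1)+s,$$

and $s\le\lambda/2$ does not exceed the right reserve. So the new box is linear, its only inner node is $\xi_i$, and it has the same volume as after the right move.

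Now follow this node. If all halves were equal, it would coincide with the cut in one of the next $m$ rounds, because its relative position is a multiple of $2^{-m}$. There are only finitely many such starting positions, and the later positions depend continuously on the cuts. We can therefore fix $\eta^*$, depending only on $m$ and $\sigma$, so that in one of these rounds the node is within $\sigma|J|/3$ of the cut. This contradicts our assumption.

*Step 3: reaching a free box.* Translate and rescale so that the almost empty side is $[0,1]$ and $\ell(u)=\lambda u$. From now on we move to a half whose interior does not contain the request. No new inner node arises. Let $[a,b]$ denote the current side. As long as $a<1-\sigma$ and $b>\sigma$, the answering rule preserves the following alternative for every node $u$ of $i$:

$$\begin{aligned}&u\le\max\{a,\sigma\}\ \text{ and }\ \varphi_i(u)\le\lambda\sigma,\qquad\text{or}\\ &u\ge\min\{b,1-\sigma\}\ \text{ and }\ \varphi_i(u)\ge\lambda(1-\sigma).\end{aligned} \tag{4.14}$$

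This applies in the first $L+1$ rounds, since the side then has length at least $d>\sigma$. If the first $L$ moves all have the same direction, we choose the opposite direction in round $L+1$ whenever the rule permits it.

Suppose that both directions occur in these rounds. Then $[a,b]\subseteq[d,1-d]$. By (4.14), from then on $N=0$ and both reserves are at least $\lambda_0d/2$. After a number of further rounds bounded in terms of $\lambda_0$, we have $|J|\le\lambda_0d/2$, and (4.13) applies.

Otherwise we may assume by symmetry that the first $L$ moves were left moves and that the next request is interior to $J^+$. Write $J=[0,h]$ and $J^+=[\theta,h]$, where $h\le(2/3)^L$ and $\theta\ge d$. Keep the pieces of the right move, so that the new $Y$ is $(1+\lambda)[\theta,h]$, but take $[\sigma,\theta]$ as the $i$-th side. The request is then right, and

$$(1+\lambda)[\theta,h]-[\sigma,\theta]\subseteq[\lambda\theta,(1+\lambda)h]\subseteq[\lambda\sigma,\lambda(1-\sigma)].$$

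By (4.14) the new box is free. Since $\theta-\sigma\ge(1-\varepsilon/2)|J^-|$, the additional decrease of $V$ is at most $\varepsilon$. □

Next we remove the assumption on the imbalance. A method that departs from bisection pays for doing so.

**Lemma 4.4.** *For $0<\varepsilon\le1$ there is $k_0$, depending only on $n,\lambda_0,\varepsilon$, with the following property. From a linear box with $N\le1$, whatever the requests, a free box can be reached in at most $k_0$ rounds with a total decrease of $V$ of at most $3\varepsilon$.*

*Proof.* Take $S$ and $\eta^*$ from Lemma 4.3. Put $\eta_s=\delta(9n)^{s-1}$, where $\delta>0$ is so small that $\eta_S\le\eta^*$ and $2nS\eta_S\le\varepsilon$. Define

$$U=V-\delta N/8.$$

We carry out a sequence of *trials*, each starting from a linear box.

If $N\le35n$, the trial follows Lemma 4.3 until the imbalance in its $s$-th round exceeds $\eta_s$ for some $s$. If this happens, we make a greedy move and end the trial. Then $N$ has grown by at most 1, and $V$ has grown by at least

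$$\frac{\eta_s}2-2n\sum_{s'<s}\eta_{s'}\ge\frac{\eta_s}4\ge\frac\delta4.$$

If $N>35n$, the trial consists of one round. For $\eta>\delta$ we move greedily, so $V$ grows by at least $\delta/2$ and $N$ by at most 1. For $\eta\le\delta$ we move as in Step 1, so $V$ falls by at most $2n\delta$ and $N$ falls by at least $17n$.

Thus each trial either completes the strategy of Lemma 4.3, or ends in a linear box and raises $U$ by at least $\delta/8$. Let $V_0$ be the initial value of $V$. Every trial starts with $V\ge U\ge V_0-\varepsilon$. A completed trial loses at most $2\varepsilon$, and in that case we are done.

Suppose that $R$ trials pass without completion. Choose a subinterval $J_0\subseteq J$ of length $|J|/(N+1)$ with no node in its interior, and put

$$\nu=\frac{\lambda_0}{(2+\lambda_0)(N+1)}.$$

Without using a round, shrink every side $X_j$, $j\ne i$, by the factor $\nu$. By sliding these sides we can obtain any subinterval of $Y$ of length $\nu|Y|$. So we can make the corresponding side $J'$, of length $\nu|J|$, concentric with $J_0$. Both reserves are then at least $\lambda(|J_0|-|J'|)/2\ge|J'|$, and the box is free by (4.13). Its value of $V$ is at least

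$$V_0-\varepsilon+R\delta/8+\bigl(\delta N/8+n\log\nu\bigr).$$

The bracket is bounded below independently of $N$. So a sufficiently large $R$, depending only on $n,\lambda_0,\delta$, makes this at least $V_0-\varepsilon$. Take $k_0=RS$. □

*Proof of Theorem 4.2.* Put

$$\mu=\min\{3/2,\sqrt\rho\},\qquad\lambda_0=\rho/\mu-1,\qquad\varepsilon=\tfrac16\log\mu.$$

Let $X$ be a free box with vector of side lengths $w$. By the Collatz–Wielandt inequality, some index $i$ satisfies $(|C|w)_i\ge\rho w_i$.

In the next round keep the longer pieces for $j\ne i$, so that $|Y|\ge\rho w_i/2$. As the $i$-th side take any subinterval $J\subset X_i$ of length $\mu w_i/2$, and answer an inner request by $\ell(\xi_i)$. Then $\lambda\ge\lambda_0$. Since $i$ was free and $\ell(J)\subseteq Y-J$, the new box is linear with $N\le1$. Moreover $V$ has increased by at least $\log\mu$.

Lemma 4.4 now leads to a free box. This whole phase takes at most $k_0+1$ rounds and increases $V$ by at least $\frac12\log\mu$.

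Starting from $X^0$, repeat such phases until the method has made its $k$ evaluations, and finish the last phase with arbitrary requests. At most $k+k_0$ rounds are used, and at least $k/(k_0+1)$ phases are completed. The final free box therefore has a side of length at least

$$2^{-k_0}(\operatorname{vol}X^0)^{1/n}q^k,\qquad q=\tfrac12\,\mu^{1/(2n(k_0+1))}>\tfrac12.$$

All interior points of this box are solutions consistent with the answers. The worst-case error is at least half of this length. □

## 5 Exactness of the Threshold and Remarks

**Theorem 5.1.** *Let $M$ be a P-matrix. Then $\lim_{k\to\infty}E_k^{1/k}=1/2$ if and only if $\rho\le1$.*

*Proof.* Necessity is Theorem 4.2. Keeping the longer piece for every index shows that always $E_k\ge2^{-k-1}\max_j|X^0_j|$. It remains to bound $E_k$ from above when $\rho\le1$.

Permute $C$ to block triangular form with irreducible or $1\times1$ diagonal blocks, and let $C_0$ be its block diagonal part. Let $0<\varepsilon<1$. Scaling the Perron vectors of the blocks of $|C_0|$ suitably, we obtain $v>0$ with

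$$|C_0|v\le v,\qquad|C-C_0|v\le\varepsilon v.$$

The blocks of $I-C_0$ are P-matrices. By compactness there is $\kappa>0$, independent of the scaling of the blocks and hence of $\varepsilon$, such that

$$\max_i z_i\bigl((I-C_0)z\bigr)_i/v_i^2\ge\kappa\|z\|_v^2\qquad\text{for all }z. \tag{5.15}$$

Suppose that $\hat x\ge0$ and $\|x^*-\hat x\|_v\le R$, and evaluate $F(\hat x)$. Let $\pi$ be the projection onto $[-Rv,Rv]$. By Lemma 2.1, each component of $e=x^*-\hat x$ lies between 0 and that of $f+Ce$. Hence $e=\pi(T(f+Ce))$ for a diagonal $T$ with $0\le T\le I$.

Put $C'=(1-\varepsilon)C_0$, and let $e'$ be the solution of $e'=\pi(T(f+C'e'))$. Each component of $z=e-e'$ lies between 0 and that of $Ce-C'e'$. Therefore

$$z_i\bigl((I-C_0)z\bigr)_i\le z_i\bigl((C-C_0)e+\varepsilon C_0e'\bigr)_i\le2\varepsilon R\,|z_i|v_i,$$

and (5.15) gives $\|z\|_v\le2\varepsilon R/\kappa$.

Apply Lemma 2.2 to $C'$ with $\underline g(y)=\pi(\min\{y,0\})$ and $\overline g(y)=\pi(\max\{y,0\})$. The resulting box is determined by $F(\hat x)$, contains $e'$, and lies in $[-Rv,Rv]$. By part (b), its width is at most $Rv$. Adding its midpoint to $\hat x$ and projecting onto $R^n_+$, we obtain an approximation with error at most $(\frac12+2\varepsilon/\kappa)R$. Iterating gives $\limsup E_k^{1/k}\le\frac12+2\varepsilon/\kappa$, and $\varepsilon$ was arbitrary. □

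**Remark 5.2.** The interpolants in Section 4 can be chosen smooth and constant near every node. Theorem 4.2 therefore remains valid for smooth $\varphi$, even if every evaluation also returns all derivatives. It does rely on the absence of a prescribed Lipschitz constant.

**Remark 5.3.** The difference $q-1/2$ obtained above is very small, and we have not determined the optimal factor for $\rho>1$. We make no claim about randomized methods. Example 3.3 shows that 2 is optimal for invariant boxes, but it does not exclude a smaller constant for other efficiently computable bounds.
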